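# How Many Thresholds Does a Safety Proof Need? The Limits of Interval Abstraction for Extended Threshold Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata with resets and decrements are verified by mapping each shared variable to one of finitely many intervals between thresholds. If this abstraction has spurious error paths, a natural remedy is to add thresholds. We determine how far this remedy goes, for unit updates and the most precise abstraction over the chosen intervals.

Consider automata with resets but no decrements, and general coverability specifications. If some finite set of thresholds removes all abstract error paths, then an explicit set of Ackermannian size does. Ackermannian size can be necessary, and deciding whether such a set exists is ACKERMANN-complete. If resets are also forbidden, the size is exponential and the problem is coNP-complete. With decrements, it is undecidable. For the (0,1)-abstraction of automata with resets but no decrements, the size is doubly exponential and the problem is EXPSPACE-complete.

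## 1 Introduction

A fault-tolerant distributed algorithm has to be correct for every number of processes and every admissible number of faults. Threshold automata (TAs) model such algorithms by shared variables that count messages, and by guards that compare these variables with terms such as $n-t$. When the variables only increase, finding a safety violation is NP-complete [2]. When they may also decrease, it is undecidable [15].

Baumeister, Eichler, Jacobs, Sakr and Völp [3] allow resets and decrements in order to model round-based algorithms. Their two semi-decision procedures replace the value of a shared variable by the interval between thresholds that contains it. One procedure counts the processes in each location, and the other records only which locations are occupied. Abstract error paths are then checked by an SMT solver. This check may diverge when the paths contain a cycle with a reset. The authors report that the error graphs of their multi-round benchmarks were empty, so these safety proofs came from the abstraction alone.

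This suggests an improvement: add thresholds until no abstract error path remains. We call an automaton *provable* if some finite set of thresholds achieves this. How many thresholds may be needed, and can a tool ever know that it should stop adding them?

We answer both questions, even when the added thresholds are arbitrary functions of the parameters. We use unit updates, as in the abstract semantics of [3], and the most precise abstract transitions over the chosen intervals.

| Updates | Location counters | Thresholds needed in the worst case | Deciding provability |
|---|---|---|---|
| increments | exact | exponential | coNP-complete |
| increments, resets | (0,1) | doubly exponential | EXPSPACE-complete |
| increments, resets | exact | Ackermannian | ACKERMANN-complete |
| increments, decrements | either | no computable bound | undecidable |

As in [3], exact counters are used with general coverability specifications, and (0,1)-counters with reachability specifications.

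**Contributions.** We make three contributions.

1. For TAs without decrements, we give a computable set of thresholds that succeeds whenever any finite set does (Sects. 4 and 5.1). Provability is therefore decidable, although safety is not.
2. We construct safe automata that give matching lower bounds, and show that decrements rule out any computable bound (Sect. 5.2).
3. We determine the corresponding bounds for the (0,1)-abstraction (Sect. 6).

All proofs are in Appendix A.

## 2 System Model

We first recall the model of [3], and then define its refinements.

**Definition 1.** A *threshold automaton* is a tuple $A=(L,\mathcal I,\Gamma,\Pi,\mathcal R,RC)$ with the following components.

- $L$ is a finite set of locations, and $\emptyset\ne\mathcal I\subseteq L$ is the set of initial ones.
- $\Gamma$ and $\Pi$ are finite sets of shared variables and parameters, ranging over $\mathbb N_0$.
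- The *resilience condition* $RC$ is a quantifier-free linear formula over $\Pi$. Its solutions $\mathbf p$ are *admissible*.
- $\mathcal R$ is a finite set of rules $(\mathit{from},\mathit{to},\varphi,\mathbf{uv},\tau)$. The guard $\varphi$ is a conjunction of constraints $x\ge\theta$ and $x<\theta$, where $x\in\Gamma$ and $\theta$ is a rational affine term over $\Pi$. The variables in $\tau\subseteq\Gamma$ are reset. The update $\mathbf{uv}\in\{-1,0,1\}^\Gamma$ is zero on $\tau$.

A linear function $N(\mathbf p)$ gives the number of processes. A TA is *monotone* if it has neither decrements nor resets.

**Semantics of TA.** Fix an admissible $\mathbf p$. A configuration $(\mathbf k,\mathbf g)\in\mathbb N_0^L\times\mathbb N_0^\Gamma$ gives the number of processes in each location and the values of the shared variables. Initially $\mathbf g=\mathbf 0$, and $N(\mathbf p)$ processes are distributed over $\mathcal I$. A rule is enabled if $\mathbf k[\mathit{from}]\ge1$, its guard holds, and $\mathbf g+\mathbf{uv}\ge\mathbf 0$. It moves one process to $\mathit{to}$, adds $\mathbf{uv}$, and sets the variables in $\tau$ to zero. Self-loops are allowed.

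### 2.1 Refinements of the Interval Abstraction

Replacing a guard threshold $\theta$ by $\max(0,\lceil\theta\rceil)$ does not change the guard. Let $\Theta_A$ consist of these functions and the constant $0$.

**Definition 2.** A *refinement* is a finite set $\Theta\supseteq\Theta_A$ of functions from admissible parameters to $\mathbb N_0$. For each $\mathbf p$, their distinct values $0=d_0<\dots<d_j$ define the *cells* $[d_0,d_1[,\dots,[d_j,\infty[$.

The *abstract counter system* $\mathsf{ACS}(A,\Theta,\mathbf p)$ replaces the value of each shared variable by its cell. An abstract configuration is initial if it represents an initial configuration. A rule leads from one abstract configuration to another if it does so for some configurations that they represent.

Guards are constant on cells. An increment may move a variable to the next cell, if there is one. It may also leave the variable in its cell, unless that cell is a singleton.

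Every abstraction over these cells that simulates each concrete step contains these transitions. The abstraction of [3] is coarser: it treats only $[0,1[$ as a singleton, and it forgets $N$. Our upper bounds also cover forgetting $N$, since $N$ can be a fresh parameter. Separate thresholds for separate variables are never more precise than their union.

**Canonical refinements.** For $K\in\mathbb N_0$, let
$$\Theta_K=\{\theta+i\mid\theta\in\Theta_A,\ 0\le i\le K\}.$$

## 3 Specifications

A *general coverability specification* is a finite subset of $\mathbb N_0^L$. An *error path* leads from an initial configuration to one whose vector $\mathbf k$ dominates an element of this set. A TA is *safe* if it has no error path for any admissible $\mathbf p$. Until Sect. 6, every TA comes with such a specification. Its *size* $s$ includes the specification, with numbers written in binary.

**Definition 3.** A refinement $\Theta$ *proves* $A$ if $\mathsf{ACS}(A,\Theta,\mathbf p)$ has no error path for any admissible $\mathbf p$. The *provability problem* asks whether some refinement proves a given TA.

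A provable TA is safe, but the converse fails.

**Example 1.** In the voting automaton of [3, Fig. 1], each process increments either $x_0$ or $x_1$ once, and may decide $v$ when $x_v\ge n-t$. With $N=n$ and $n>3t$, the two decisions exclude each other. For any $\Theta$, however, $|\Theta|$ abstract increments suffice to reach $n-t$. Both decisions are therefore abstractly possible when $n\ge2|\Theta|$.

**Ackermannian complexity.** Let $F_0(y)=y+1$, let $F_{i+1}(y)=F_i^{\,y+1}(y)$, and let $\mathrm{Ack}(d)=F_d(d)$. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(g(s))$ for some primitive recursive $g$. Completeness refers to primitive recursive reductions [20].

## 4 ACS vs Relaxed Systems

In this section $A$ has no decrements. We show that a refinement matters only through the number of increments it demands between two guard thresholds.

Fix $\mathbf p$, and call the cells of $\Theta_A$ *zones*. A *zone system* assigns to each finite zone a type "$=c$" or "$\ge c$". A variable records its zone and the number of increments received since entering it.

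- It leaves a zone of type $=c$ for the next zone at the $c$-th increment.
- It may leave a zone of type $\ge c$ at the $c$-th or any later increment, but never has to.
- Increments never take it out of the last zone.
- Initially, and after each reset, it enters the first zone.

Guards and location counters behave as before.

**Lemma 1.** *Give a finite zone that $\Theta$ splits into $c$ cells the type $=c$ if all these cells are singletons, and the type $\ge c$ otherwise. This zone system, with $N(\mathbf p)$ processes, admits the same sequences of rules, location counters and zones as $\mathsf{ACS}(A,\Theta,\mathbf p)$. Under $\Theta_K$, a zone of width $w$ has type $=w$ if $w\le K+1$, and type $\ge K+1$ otherwise.*

Some zones may be short while others are long, so we separate the two kinds.

**Definition 4.** Let $b\ge1$. A finite zone is *narrow* if its width is at most $b$, and *wide* otherwise. In the *relaxed system* $\mathsf{RS}(\mathbf p,b,M)$, a narrow zone of width $w$ has type $=w$, and a wide zone has type $\ge M+1$. There are $N(\mathbf p)$ processes if $N(\mathbf p)\le b$, and arbitrarily many otherwise.

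A function $f$ is a *pumping bound* for $A$ if the following holds for all admissible $\mathbf p$ and all $b\ge1$: whenever $\mathsf{RS}(\mathbf p,b,f(b))$ has an error path, so does $\mathsf{RS}(\mathbf p,b,M)$ for every $M$.

**Lemma 2.** *There is a factor $C=2^{\mathrm{poly}(s)}$ with the following property. Let $f$ be a pumping bound, let $\rho=1+|\Theta_A|^2$, and put*
$$b_0=1,\qquad b_{h+1}=\max(Cb_h,\,f(b_h)).$$
*If $A$ is provable, then $\Theta_K$ proves $A$ for every $K\ge b_{\rho+1}$.*

## 5 Checking Provability for General Coverability

We first compute pumping bounds, and then give matching lower bounds.

### 5.1 Upper Bounds

Let $m=|\Gamma|$. The *control state* of a relaxed system records the zone of each variable and, for narrow zones, its number of increments. There are at most $(|\Theta_A|\,b)^m$ control states.

Increments inside wide zones are counted by one *gauge* per variable. An increment that stays in a wide zone increases the gauge. An increment that leaves a wide zone *checks* that the gauge is at least $M$. Checks and resets both *clear* the gauge, that is, set it to zero.

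For a sequence of steps $\pi$ and sets $S,S'\subseteq\Gamma$, execute $\pi$ starting with gauge value $\infty$ on $S$ and $0$ elsewhere. We write $S\xrightarrow{\pi}_M S'$ if every check sees at least $M$ and every gauge in $S'$ ends with at least $M$. For a fixed *level* $M$, these relations compose under concatenation.

**Lemma 3.** *Consider a graph with at most $\nu$ vertices, whose edges carry operations on $m$ gauges. Let $\pi$ be a path with $S\xrightarrow{\pi}_B S'$, where $B\ge4^m\nu$. For every $M$ there is a path $\pi'$ with the same endpoints and $S\xrightarrow{\pi'}_M S'$.*

Lemma 3 does not apply directly to a relaxed system, because repeating a cycle may use up processes. Producing more processes may in turn require crossing more wide zones. The next lemma satisfies both demands together.

**Lemma 4.** *Every TA without decrements has a pumping bound $f(b)\le F_{\mathrm{poly}(s)}(b)$. Every monotone TA has a pumping bound $f(b)\le2^{\mathrm{poly}(s)}\,b$.*

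**Theorem 1.** *If a TA without decrements is provable, then $\Theta_K$ proves it for $K=\mathrm{Ack}(\mathrm{poly}(s))$. For a monotone TA, $K=2^{\mathrm{poly}(s)}$ suffices.*

### 5.2 Lower Bounds

A *generator* is a TA $G$ with one initial location $\ell_0$, resilience condition $n>3t$ and $N=n$, whose guards mention neither $n$ nor $t$. It may have further parameters. Let $\Lambda(G)\le\infty$ be the supremum of the lengths of its paths, over all admissible parameters.

We obtain $G^+$ by letting every rule of $G$ also increment two new variables $x$ and $y$. We then add a rule from $\ell_0$ to a new location $\mathit{err}$, with guard $x\ge t\wedge y<t$. The specification forbids covering $\mathit{err}$. Since $x=y$ always holds, $G^+$ is safe.

**Lemma 5.** *A refinement that proves $G^+$ has more than $\Lambda(G)$ thresholds. If $\Lambda(G)$ is finite, then $\Theta_{\Lambda(G)+1}$ proves $G^+$.*

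**Theorem 2.** *For every $d\ge1$ there are provable TAs of size polynomial in $d$ of the following kinds:*

1. *a monotone TA that needs more than $2^d$ thresholds;*
2. *a TA without decrements that needs more than $\mathrm{Ack}(d)$ thresholds.*

*For provable TAs with decrements, no computable function of the size bounds the number of thresholds needed.*

**Theorem 3.** *The provability problem is*

1. *coNP-complete for monotone TAs;*
2. *ACKERMANN-complete for TAs without decrements;*
3. *undecidable for TAs with decrements, even without resets.*

*Hardness in item 2 holds for automata known to be safe, with resilience condition $n>3t$ and guard thresholds $1$, $t$ and $n-t$ only.*

## 6 Provability via (0,1)-Abstraction

The system $\mathsf{ZCS}(A,\Theta,\mathbf p)$ treats shared variables as in Definition 2, but records only the set of occupied locations. Initially this is any subset of $\mathcal I$. A rule requires $\mathit{from}$ to be occupied, may empty it, and then makes $\mathit{to}$ occupied.

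Errors are now given by a *reachability specification*, which requires some locations to be empty and others to be occupied. We define *(0,1)-provability* as in Definition 3, with $\mathsf{ZCS}$ in place of $\mathsf{ACS}$.

**Example 2.** Take a rule $\ell_0\to a$ that has guard $x<1$ and increments $x$, together with unguarded rules $a\to a_1$ and $a\to a_2$. In $\mathsf{ACS}$, only one process leaves the initial location $\ell_0$. In $\mathsf{ZCS}$, both $a_1$ and $a_2$ can be occupied. The two notions of provability therefore differ.

The example also applies to the definitions of [3]. The implication from $\mathsf{ZCS}$ to $\mathsf{ACS}$ in the precision lemma of [3, Sect. 6] thus fails as stated. We use only the converse, that every path of $\mathsf{ACS}$ induces a path of $\mathsf{ZCS}$.

**Theorem 4.** *For TAs without decrements and reachability specifications, the following hold.*

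1. *If $A$ is (0,1)-provable, then $\Theta_K$ (0,1)-proves it for $K=2^{2^{\mathrm{poly}(s)}}$.*
2. *There are (0,1)-provable TAs of size polynomial in $d$ that need more than $2^{2^d}$ thresholds.*
3. *The (0,1)-provability problem is EXPSPACE-complete.*

*The lower bounds use a number of parameters that grows with the input. With decrements, (0,1)-provability is undecidable and there is no computable bound on the number of thresholds needed.*

## 7 Related work

John et al. [13] introduced parametric interval abstraction and refined it by removing spurious transitions. Baumeister et al. [3] applied the abstraction to resets and decrements, and their procedures are implemented in TACO [10]. These procedures can also establish safety by refuting the paths of a nonempty error graph with an SMT solver. Our results concern the proofs that the abstraction gives by itself.

Kukovec et al. [15] and Balasubramanian et al. [2] study the verification problem for TAs. Eichler et al. [9] study systems whose (0,1)-abstraction is precise. We know of no earlier bound on the number of thresholds that an interval abstraction of a TA needs, and of no procedure that decides whether suitable thresholds exist.

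The closest question in program analysis is Monniaux's problem, which asks whether a given abstract domain contains an invariant that proves safety [17]. For polyhedral invariants of linear programs it is undecidable [18]. Resets give a case where safety is undecidable, while the existence of an abstract proof is decidable.

Several of our tools come from other work. Gauges are the counters of S-automata, introduced by Bojańczyk and Colcombet [4], and Lemma 3 is a quantitative form of their known pumping property [6]. The proof of Lemma 4 combines it with Karp–Miller acceleration [14]. A related question, coverability for all parameter values in parametric Petri nets, is studied by David et al. [7]. Bounded Petri nets with Ackermannian behavior are due to Mayr and Meyer [16], and our program follows the style of Schnoebelen [22]. Simulating a decrement by running around a parametric bound adapts an idea of Alur et al. [1].

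## 8 Conclusion

We have determined how far the abstractions of [3] can be strengthened by adding thresholds. Without decrements, refinement can stop at a computable point, after which no choice of thresholds helps. With exact location counters, resets move this point from exponential to Ackermannian. With decrements, no computable stopping point exists.

The automata of Theorem 2 are all safe because of the invariant $x=y$. For them, one relation between shared variables replaces an arbitrarily large set of thresholds.

## A Proofs

We use the following published results.

- **(F1)** A subset of $\mathbb N_0^\rho$ defined by an existential Presburger formula of size $\sigma$ is a finite union of linear sets, with nonnegative bases and periods whose entries are at most $2^{\mathrm{poly}(\sigma)}$ [5]. Existential Presburger arithmetic is in NP, and full Presburger arithmetic is decidable in elementary time (see [8]).
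- **(F2)** Let $\mathbf v_0,\mathbf v_1,\dots\in\mathbb N_0^D$ satisfy $\|\mathbf v_i\|_\infty\le a+i$. If there are no $i<j$ with $\mathbf v_i\le\mathbf v_j$, the sequence has length at most $F_{O(D)}(a+D)$ [11, 21].
- **(F3)** The reachability relation of a monotone TA, with the parameters as free variables, is a finite disjunction of existential Presburger formulas of polynomial size. A disjunct can be guessed in polynomial time. Parameterized coverability is NP-hard already for monotone TAs with constant thresholds [2, Sects. 3 and 4].
- **(F4)** Every problem in ACKERMANN reduces primitive recursively to acceptance by a deterministic counter machine whose counters start at zero and are promised to stay at most $\mathrm{Ack}(d)$, for a given unary $d$. For EXPSPACE the same holds with the bound $2^{2^d}$ and polynomial reductions [12, 20].

For $y\ge1$ we have $F_{i+1}(y)\ge F_i(F_i(y))$. Hence a composition of polynomially many functions bounded by $F_{\mathrm{poly}(s)}$ is again bounded by $F_{\mathrm{poly}(s)}$.

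We also need two auxiliary lemmas.

**Lemma 6.** *Let $W\subseteq\mathbb N_0^\rho$ be a union of linear sets whose bases and periods have entries in $\{0,\dots,E\}$. Let $\mathbf u\in W$, let $b\ge1$, and let $J$ be a set of coordinates on which $\mathbf u$ is at most $b$. There is a vector $\mathbf v\ge\mathbf 0$ with $\mathbf u+\mathbb N_0\mathbf v\subseteq W$ that is zero on $J$ and positive wherever $\mathbf u$ exceeds $E(\rho+1)b$.*

*Proof.* Write $\mathbf u=\mathbf u_0+\sum_i\lambda_i\mathbf v_i$ in one of the linear sets. The coefficients of the periods that are nonzero somewhere on $J$ sum to at most $\rho b$. These periods and $\mathbf u_0$ together contribute at most $E(\rho+1)b$ to any coordinate. Let $\mathbf v$ be the sum of the remaining terms $\lambda_i\mathbf v_i$. ∎

**Lemma 7.** *If $A$ is safe and, for all admissible parameters, its shared variables stay below $K$, then $\Theta_K$ proves $A$.*

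*Proof.* The values $0,\dots,K-1$ form singleton cells. An abstract step from a configuration with only singleton cells is a concrete step. By induction, each reachable abstract configuration represents exactly one configuration, and that configuration is reachable. ∎

### Proof of Lemma 1

A variable enters a zone at its first cell. To leave a zone of $c$ cells by increments, it must advance $c$ times. If all cells are singletons, every increment advances. Otherwise the variable can also spend any number of increments in a non-singleton cell. These choices are independent for different variables and for different visits to a zone, and guards depend only on zones. This proves the first claim.

The thresholds of $\Theta_K$ in a zone $[d,d+w[$ are exactly $d,\dots,d+\min(K,w-1)$. This gives the second claim. ∎

### Proof of Lemma 2

The *profile* of $\mathbf p$ is the vector in $\mathbb N_0^\rho$ consisting of $N(\mathbf p)$ and the numbers $\max(0,\theta(\mathbf p)-\theta'(\mathbf p))$ for $\theta,\theta'\in\Theta_A$. Its zero entries determine the order of the thresholds, including ties, and hence which guards hold in which zones. The widths of the finite zones are among its entries.

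The set of profiles of admissible parameters has an existential Presburger definition of polynomial size. Let $E\ge1$ be the bound from (F1), and put $C=E(\rho+1)$.

Suppose that $\mathsf{ACS}(A,\Theta_K,\mathbf p)$ has an error path, and let $\Theta$ be any refinement. We show that $\Theta$ does not prove $A$.

One of the $\rho+1$ disjoint intervals $]b_h,b_{h+1}]$, for $0\le h\le\rho$, contains no entry of the profile of $\mathbf p$. Fix such an $h$ and put $b=b_h$. Under $\Theta_K$, narrow zones consist of singletons, and wide zones have more than $b_{h+1}\ge f(b)$ cells. By Lemma 1, $\mathsf{RS}(\mathbf p,b,f(b))$ has an error path. Since $f$ is a pumping bound, $\mathsf{RS}(\mathbf p,b,|\Theta|)$ has an error path $\pi$. Let $N'$ be its number of processes.

Every entry of the profile is at most $b$ or greater than $Cb$. Lemma 6 gives an admissible $\mathbf p'$ for which the entries of the first kind are unchanged and all others exceed $\max(|\Theta|,N')$. The order of the thresholds is the same at $\mathbf p'$.

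We replay $\pi$ in $\mathsf{ACS}(A,\Theta,\mathbf p')$ using Lemma 1.

- A narrow zone keeps its width $w$, and can be crossed in exactly $w$ increments.
- A wide zone has more than $|\Theta|$ elements and at most $|\Theta|$ cells. Its type is therefore $\ge c$ for some $c\le|\Theta|$.
- We have $N(\mathbf p')\ge N'$. Any additional processes remain in an initial location.

The result is an error path. ∎

### Proof of Lemma 3

We allow a separate level $B_y$ for each gauge $y$, and prove the following claim. If $B_x\ge2^m\nu$, we can raise the level of $x$ to any $M'\ge1$ at the cost of halving the other levels, keeping the endpoints of the path.

Color each position of the path by its vertex and the set of gauges $y\ne x$ whose value is at least $B_y/2$. There are at most $2^{m-1}\nu$ colors.

Consider a check of $x$, or the end of the path if $x\in S'$. Unless $x$ has value $\infty$ there, it is preceded by a segment that increments $x$ at least $B_x$ times and does not clear it. These segments are pairwise disjoint. In each segment, two of the positions immediately before increments of $x$ have the same color. They delimit a cycle $\lambda$ that increments $x$ without clearing it. Replace each such $\lambda$ by $\lambda^{M'}$. Then $x$ meets level $M'$.

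Now let $y\ne x$. If $\lambda$ does not clear $y$, the additional copies contain no check of $y$ and can only increase it. If $\lambda$ clears $y$, then every copy ends with the value that $y$ originally had at the end of $\lambda$. By induction along the path, $y$ has at least its original value at every position outside the additional copies.

Inside an additional copy, only the first clearing of $y$ can see a changed value. Suppose it is a check. Let $v$ and $v'$ be the original values of $y$ at the start and end of $\lambda$, and let $a$ be the number of increments of $y$ in $\lambda$ before this check. Originally the check saw $v+a\ge B_y$, and now it sees $v'+a$. If $v\ge B_y/2$, then $v'\ge B_y/2$ because the colors agree. Otherwise $a>B_y/2$. This proves the claim.

Apply the claim once to each gauge, with $M'=2^mM$. A level is halved at most $m-1$ times. Each gauge thus has level at least $2^m\nu$ when its turn comes, and at least $M$ at the end. ∎

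### Proof of Lemma 4

We first treat TAs without decrements. Put $B=4^m\nu$ and $f(b)=(|L|+1)B$. The number $\nu$ is fixed in Step 2 and depends only on $s$ and $b$. Take an error path of $\mathsf{RS}(\mathbf p,b,f(b))$, and let $M$ be given. At position $i$, let $q_i$ be the control state, $\mathbf k_i$ the location counters, and $H_i$ the set of gauges with value at least $B$.

**Step 1: Phases.** We cut the path into phases $\pi_0,\dots,\pi_e$. Phase $\pi_h$ has a set $T_h\subseteq L$ of *tracked* locations. Let $T_0=L$ if $N(\mathbf p)\le b$, and $T_0=L\setminus\mathcal I$ otherwise.

Phase $\pi_h$ ends at the first position $j$ for which an earlier position $i$ of that phase satisfies
$$(q_i,H_i)=(q_j,H_j),\qquad \mathbf k_i|_{T_h}\le\mathbf k_j|_{T_h},\qquad \mathbf k_i|_{T_h}\ne\mathbf k_j|_{T_h}.$$
Let $\beta_h$ be the suffix of $\pi_h$ from $i$ to $j$. The next phase starts at $j$, and $T_{h+1}$ consists of the locations in $T_h$ on which $\mathbf k_i$ and $\mathbf k_j$ agree. If there is no such $j$, the phase runs to the end of the path and is the last one. Since the tracked sets shrink strictly, there are at most $|L|+1$ phases.

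**Step 2: Each phase lies in a bounded graph.** Label position $i$ of phase $\pi_h$ by $(q_i,H_i,\mathbf k_i|_{T_h})$. There are at most $\chi=(2|\Theta_A|\,b)^m$ pairs $(q,H)$. Encode the $\gamma$-th pair as $(\gamma,\chi-\gamma)$, so that distinct pairs are incomparable.

List the distinct labels that occur before the last position of the phase, in order of first occurrence. By the definition of a phase, no label in this list is dominated by a later one. Each label after the first is one step away from an earlier label. If the tracked counters are at most $a$ when the phase starts, the $\ell$-th label therefore has norm at most $a+\chi+\ell$.

By (F2), the phase has at most $F_{O(|L|)}(a+\chi+|L|)$ labels. At its end, the tracked counters exceed $a$ by at most this number. In the first phase we can take $a=b$. Iterating over the phases gives a common bound $\nu\le F_{\mathrm{poly}(s)}(b)$ on their numbers of labels. This bound does not depend on $B$, so the definition of $B$ is not circular. We also obtain $f(b)\le F_{\mathrm{poly}(s)}(b)$.

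Let $\mathcal G_h$ be the graph whose vertices are the pairs $(q_i,\mathbf k_i|_{T_h})$ of phase $\pi_h$, and whose edges are its steps. Every path of $\mathcal G_h$ is executable as far as the control state and the tracked counters are concerned. Its endpoints determine its effect on the tracked counters.

**Step 3: Gauges.** Let $S_0=\emptyset$. Let $S_{h+1}$ be the set of gauges with value at least $B$ after executing $\pi_h$ from $\infty$ on $S_h$ and $0$ elsewhere. We claim that
$$S_h\xrightarrow{\pi_h}_B S_{h+1}\quad(h\le e),\qquad\quad S_{h+1}\xrightarrow{\beta_h}_B S_{h+1}\quad(h<e).$$

For the first relation, consider a check of $x$ in $\pi_h$. In the original path, $x$ has received at least $(|L|+1)B$ increments since it was last cleared, or since the start. One phase contains at least $B$ of them. If this phase is $\pi_h$, the check succeeds. If it is an earlier phase $\pi_{h'}$, then $x$ belongs to $S_{h'+1},\dots,S_h$, and the check sees $\infty$.

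For the second relation, let $\beta_h$ run from position $i$ to position $j$. A gauge that $\beta_h$ does not clear is not checked, and keeps the value $\infty$ if it lies in $S_{h+1}$. So suppose that $\beta_h$ clears $x$. The final value of $x$ is then independent of its starting value. Hence the requirement at the end holds, and
$$x\in S_{h+1}\iff x\in H_j\iff x\in H_i.$$
Only the first clearing of $x$ can see a changed value. Suppose it is a check. If $x\in H_i$, it sees $\infty$. Otherwise the original value at $i$ was below $B$, while the original check saw at least $2B$. More than $B$ increments then precede the check inside $\beta_h$. This proves the claim.

**Step 4: The new path.** Apply Lemma 3 in each $\mathcal G_h$. It gives paths $\pi'_h$ and $\beta'_h$ with the same endpoints as $\pi_h$ and $\beta_h$, which satisfy the relations of Step 3 at level $M$. For all $n_0,\dots,n_{e-1}$, the sequence
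$$\pi'_0\,(\beta'_0)^{n_0}\,\pi'_1\cdots(\beta'_{e-1})^{n_{e-1}}\,\pi'_e$$
respects the control states and passes all checks at level $M$.

The effect of $\beta'_h$ is zero on $T_{h+1}$ and positive on $T_h\setminus T_{h+1}$. On the counters in $T_h$, it is executable from $\mathbf k_i|_{T_h}$ and from every larger vector. On these counters it can thus be repeated arbitrarily often after $\pi'_h$.

Choose $n_{e-1},\dots,n_0$ in this order. Let $n_h$ exceed the length of the sequence after $(\beta'_h)^{n_h}$ plus the largest constant in the specification. A step removes at most one process from a location. The locations in $T_h\setminus T_{h+1}$ therefore have enough processes for all later steps and for the specification.

Locations outside $T_0$ exist only when the number of processes is arbitrary. They are initial, so we start with enough processes in them. Locations in $T_e$ end with their original values. We have obtained an error path of $\mathsf{RS}(\mathbf p,b,M)$.

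**Monotone TAs.** Fix an order of the thresholds. Define a monotone TA $A'$ in which each variable $x$ has its own zones. The width of its $j$-th finite zone is a new parameter $w_{x,j}\ge1$, and its guard thresholds become the corresponding sums of widths. The number of processes is another new parameter $N'$.

Let $W$ be the set of parameter vectors for which $A'$ has an error path, and let $\rho'$ be their dimension. By (F3) and (F1), $W$ satisfies the hypothesis of Lemma 6 with a bound $E'=2^{\mathrm{poly}(s)}$ that is valid for all orders.

Without resets, a variable crosses each zone at most once. Thus $\mathsf{RS}(\mathbf p,b,M)$ has an error path if and only if $W$, for the order at $\mathbf p$, contains a vector such that

- $w_{x,j}$ is the true width for each narrow zone;
- $w_{x,j}>M$ for each wide zone;
- $N'=N(\mathbf p)$ if $N(\mathbf p)\le b$.

Here a wide zone that is never left is given a sufficiently large width. Apply Lemma 6, with $J$ the coordinates fixed by the first and third conditions. It shows that $f(b)=E'(\rho'+1)b$ is a pumping bound. ∎

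### Proof of Theorem 1

Insert the bounds of Lemma 4 into Lemma 2. The recurrence has polynomially many steps. It gives $b_{\rho+1}\le F_{\mathrm{poly}(s)}(1)\le\mathrm{Ack}(\mathrm{poly}(s))$ in general, and $b_{\rho+1}\le2^{\mathrm{poly}(s)}$ for monotone TAs. ∎

### Proof of Lemma 5

Suppose that $|\Theta|\le\Lambda(G)$, and take a path of $G$ of length $|\Theta|$. Keep the parameters other than $n$ and $t$. Choose $t>|\Theta|$, and choose $n>3t$ large enough that one process stays in $\ell_0$.

The interval $[0,t[$ consists of at most $|\Theta|$ cells, so one of them is not a singleton. Follow the path abstractly, with the variables of $G$ in the cells of their true values. Let $x$ advance whenever possible, and let $y$ stop at a non-singleton cell below $t$. At the end, $x\ge t\wedge y<t$ holds, and the unused process moves to $\mathit{err}$.

If $\Lambda(G)$ is finite, no variable of $G^+$ exceeds it, and Lemma 7 applies. ∎

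### Proof of Theorem 2

For item 1, let $G$ have a single self-loop with guard $z<2^d$ that increments $z$. Then $\Lambda(G)=2^d$, and Lemma 5 applies.

**Programs.** A TA can execute a sequential program with finite control. It has one shared flag for each control state, and a variable $\mathit{started}$. A rule with guard $\mathit{started}<1$ increments $\mathit{started}$ and the flag of the initial state. An instruction from $q$ to $q'$ requires the flag of $q$ to be at least $1$. If $q\ne q'$, it resets that flag and increments the flag of $q'$. After the start, exactly one flag is $1$ and the others are $0$.

An instruction may also test and update other shared variables. It may increment a *location counter* $a$ by moving a process from $\ell_0$ to a location $a$, or decrement it by moving a process back. All other instructions are self-loops on $\ell_0$. Every path of the TA follows a run of the program. Conversely, every finite run is possible with enough processes.

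**The Ackermann generator.** For item 2, use location counters $a_0,\dots,a_d,u,u'$. The program first sets $a_d=1$ and $u=d$. It then repeatedly chooses one of the following blocks, where $1\le i\le d$.

```
block 0:  a_0--; u++
block i:  a_i--; a_{i-1}++;
          loop { u--; u'++; a_{i-1}++ };
          loop { u'--; u++ }
```

Each `loop` runs a nondeterministic number of times, and decrementing an empty counter blocks.

The inner loops terminate, and each block decreases $(a_d,\dots,a_0)$ lexicographically. All runs are therefore finite. The program is finitely branching, so $\Lambda(G)$ is finite by König's lemma.

Consider the run that always chooses the least $i$ with $a_i>0$ and exhausts both loops. Each block preserves the value $F_d^{a_d}(\cdots F_0^{a_0}(u)\cdots)$. The run ends with all $a_i=0$, and hence with $u=\mathrm{Ack}(d)$. So $\Lambda(G)\ge\mathrm{Ack}(d)$, and Lemma 5 applies. No shared variable is decremented.

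**Decrements.** Let $G$ execute a deterministic two-counter machine on two shared variables, using the guards $c<1$ and $c\ge1$ for zero tests. Flags can be decremented instead of reset. Then $\Lambda(G)$ is at least the running time of the machine, and is finite exactly when the machine halts. By Lemma 5, a computable bound on the number of thresholds would bound the running time of all halting machines, which is impossible. ∎

### Proof of Theorem 3

**Item 1.** Take $K=2^{\mathrm{poly}(s)}$ from Theorem 1, and the sets $W$ from the proof of Lemma 4. By Lemma 1, $A$ is not provable exactly when there are an admissible $\mathbf p$, with zone widths $w_j$, and a vector in the corresponding $W$ such that

- $N'=N(\mathbf p)$;
- $w_{x,j}=w_j$ if $w_j\le K+1$;
- $w_{x,j}\ge K+1$ if $w_j>K+1$.

After guessing the order of the thresholds and a disjunct from (F3), this is an existential Presburger formula of polynomial size. Provability is therefore in coNP.

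If all thresholds are constant and $K$ exceeds them, the zone system of $\Theta_K$ crosses each finite zone at its true width. Such a TA is provable exactly when it is safe. Hardness follows from (F3).

**Item 2, membership.** Compute $K$ from Theorem 1. By Lemma 1, the behavior under $\Theta_K$ depends only on the order of the thresholds, the zone widths truncated at $K+2$, and $N(\mathbf p)$.

Enumerate the orders and truncated widths. For each choice, use Presburger arithmetic to decide whether an admissible $\mathbf p$ realizes it, and to compute the supremum of $N(\mathbf p)$ over such $\mathbf p$. Additional processes preserve error paths. It thus suffices to check the largest number of processes, or arbitrarily many if the supremum is infinite. This is a coverability problem for a vector addition system with states, which is decidable in exponential space [19]. The total time is elementary in $K+s$.

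**Item 2, hardness.** Let $\mathcal M$ be a counter machine, and let $G$ be a generator given by a program, with $\Lambda=\Lambda(G)$ finite. We build a program with three parts.

1. Run $G$, incrementing a new variable $z$ in every step. From any control state, the program may continue with part 2 under the guard $z\ge t$.
2. Simulate $\mathcal M$ on shared variables, with counters bounded by $t$.
3. If $\mathcal M$ accepts, enter a loop that increments new variables $x$ and $y$ together.

We add a rule from $\ell_0$ to $\mathit{err}$ with guard $x\ge n-t\wedge y<n-t$. The TA is safe, since $x=y$ always holds.

In part 2, an increment of a counter $c$ has guard $c<t$, and zero tests use the threshold $1$. A decrement requires $c\ge1$ and uses an auxiliary shared variable $v$:

```
reset v;
while c < t do { c++; v++ };
reset c; v++;
while v < t do { c++; v++ }
```

If $c$ starts at $c_0$, then $v=t-c_0+1$ before the second loop. So $c$ ends at $c_0-1$, and neither variable exceeds $t$. This simulation by itself also shows that safety is undecidable with resets.

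Suppose that $\mathcal M$ does not accept with counters bounded by $\Lambda$. Part 2 is reached only if $t\le\Lambda$, so part 3 is never reached. All shared variables stay at most $\Lambda$, and the TA is provable by Lemma 7.

Suppose that $\mathcal M$ accepts with counters bounded by $\Lambda$, and let $\Theta$ be any refinement. Take $t=\Lambda$ and a longest path of $G$. Choose $n>3t$ so large that there are enough processes and $n-t>|\Theta|$. Part 3 is then reachable. After $|\Theta|$ iterations of its loop, the argument of Lemma 5, with $n-t$ in place of $t$, gives an abstract error path.

The TA is thus provable if and only if $\mathcal M$ does not accept within the bound $\Lambda$. Take $\mathcal M$ and $d$ from (F4), and use the Ackermann generator, for which $\Lambda\ge\mathrm{Ack}(d)$. Since ACKERMANN is closed under complement, hardness follows. The only guard thresholds are $1$, $t$ and $n-t$.

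**Item 3.** For the last generator in the proof of Theorem 2, Lemma 5 shows that $G^+$ is provable exactly when the two-counter machine halts. ∎

### Proof of Theorem 4

**Upper bounds.** Lemmas 1 and 2 hold, with the same proofs, when location counters are replaced by sets of occupied locations. The number of processes then plays no role. Replaying a path preserves the final set of occupied locations, and hence any reachability specification.

The relaxed system is now a graph with $m$ gauges and at most $2^{|L|}(|\Theta_A|\,b)^m$ vertices. By Lemma 3 with $S=S'=\emptyset$,
$$f(b)=4^m\,2^{|L|}\,(|\Theta_A|\,b)^m$$
is a pumping bound. Thus $b_{h+1}\le(2b_h)^{\mathrm{poly}(s)}$, and $b_{\rho+1}\le2^{2^{\mathrm{poly}(s)}}$. This proves item 1.

To decide whether $\Theta_K$ fails, guess an order of the thresholds and zone widths truncated at $K+2$. Their realizability is an existential Presburger formula of exponential size. Then guess an error path of $\mathsf{ZCS}$ step by step. Each configuration has exponentially many bits. By Savitch's theorem, (0,1)-provability is in EXPSPACE.

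**Lower bounds.** Every path of $\mathsf{ACS}$ induces a path of $\mathsf{ZCS}$, so all the abstract error paths constructed above remain. Lemma 7 also holds for $\mathsf{ZCS}$ when the only locations are $\ell_0$ and $\mathit{err}$, and $N\ge1$. Indeed, every step before the first error is then a self-loop on $\ell_0$, which a single process can execute. Consequently, Lemma 5 and the hardness construction of Theorem 3 hold for (0,1)-provability whenever $G$ has one location.

Define such a generator with further parameters $t_1,\dots,t_d$, and put $t_0=2$. It has stages $i=1,\dots,d$. Stage $i$ increments a fresh variable $z_i$ exactly $t_{i-1}^2$ times. It does so with two nested loops, each of which resets a shared variable and counts it up to $t_{i-1}$. The stage ends with the guard $z_i\ge t_i$.

By induction, passing stage $i$ requires $t_i\le2^{2^i}$. So $\Lambda(G)$ is finite. The choice $t_i=2^{2^i}$ shows that $\Lambda(G)\ge2^{2^d}$. Lemma 5 gives item 2. The hardness construction and (F4) complete item 3.

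Finally, the generator with decrements in the proof of Theorem 2 has one location. Both claims about decrements therefore carry over. ∎
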